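# Regression Using Scatter Matrices: The Best Guaranteed Efficiency Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression slopes computed from an affine equivariant scatter matrix of carriers and responses. The carriers are arbitrary, with a finite nonsingular covariance matrix. The errors are independent of the carriers and have finite Fisher information. We prove that no scatter matrix, robust or not, can guarantee an asymptotic efficiency above 1/2 in this model, and we construct one that guarantees exactly 1/2. The constant is the same for all numbers of carriers and responses. It follows from a sharp inequality between the two efficiencies obtained by interchanging the distributions of a carrier and an error. We also find the exact trade-off between the efficiencies guaranteed at normal errors and at normal carriers.

*Keywords:* Adaptive Estimation, Affine Equivariance, Efficiency, Robust Regression, Scatter Matrices.

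## 1 Introduction

Let the observations follow the linear model

$$y_i=\alpha+B^tu_i+\varepsilon_i,\qquad i=1,\dots,n,$$

with i.i.d. carriers $u_i\sim G$ in $\mathbb R^p$ and, independently of these, i.i.d. errors $\varepsilon_i\sim F$ in $\mathbb R^q$. Put $z_i=(u_i^t,y_i^t)^t$ and $k=p+q$. Any scatter matrix $S$ of the $z_i$ gives a slope estimator

$$\hat B=S_{uu}^{-1}S_{uy}.\tag{1.1}$$

The empirical covariance matrix gives least squares (LS). Maronna and Morgenthaler (1986) used M-estimators in (1.1), Ollila et al. (2003) a rank covariance matrix, and Rousseeuw et al. (2004) the minimum covariance determinant estimator.

Croux, Van Aelst and Dehon (2003) showed that the method does not need elliptical symmetry. For S-estimators and symmetric unimodal errors, they proved Fisher-consistency at general carrier distributions and derived the asymptotic variance. Nordhausen and Tyler (2015) showed that symmetrized scatter matrices allow asymmetric errors as well.

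We ask how far the efficiency of the method can be improved by a better choice of $S$. Other regression methods suggest that there should be no obstacle. High breakdown estimators can be fully efficient at normal errors (Gervini and Yohai 2002), and adaptive estimators reach the information bound when $F$ is unknown (Bickel 1982).

A scatter matrix, however, does not know which variable is the response. It determines the reverse regression together with the direct one, and we show that this has an exact price. Over carriers with finite nonsingular covariance and errors with finite Fisher information,

$$\max_S\ \inf_{G,F}\ \operatorname{eff}(G,F)=\frac12.\tag{1.2}$$

The upper bound uses only affine equivariance. It is not caused by outliers or leverage points, since it persists for bounded log-concave carriers and errors. The estimator attaining it allows discrete carriers, polynomial designs, and asymmetric errors without moments.

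The closest technical work is on independent component analysis, where the two scores used in our bound and their information matrix are well known (Amari and Cardoso 1997, Chen and Bickel 2006). That literature estimates a mixing matrix when all components are independent. Here the target of $S$ is unspecified, its diagonal need not converge, and the carriers may be dependent. A different cost of affine equivariance, in robust mean estimation, was found by Chen and Cherapanamjeri (2023).

Section 2 gives the efficiency bound, and Section 3 constructs estimators that attain it. Section 4 derives (1.2) and two related minimax results. Section 5 gives an example and Section 6 concludes. Proofs are collected in the Appendix.

## 2 The efficiency bound

A *scatter statistic* is a sequence of measurable maps $S=S_n$ into the positive semidefinite $k\times k$ matrices such that

$$S(Az_1+d,\dots,Az_n+d)=A\,S(z_1,\dots,z_n)A^t$$

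for all nonsingular $A$ and all $d$. Throughout we assume:

**(G)** $G$ has a finite nonsingular covariance matrix $\Sigma$.

**(F)** $F$ has finite Fisher information: it has a density $f$, and $\sqrt f$ has a square integrable weak gradient.

Write $\Lambda_F=-\nabla f/f$ and $\mathcal I(F)=E_F[\Lambda_F\Lambda_F^t]$. For a nonzero $p\times q$ matrix $L$, define

$$V(L)=\lim_{M\to\infty}\limsup_{n\to\infty}E\min\{n[\operatorname{tr}L^t(\hat B-B)]^2,M\},$$

where the error counts as infinite when $S$ is singular. If $\sqrt n(\hat B-B)$ has a centered normal limit, this is the usual asymptotic variance. The efficiency relative to the information bound is

$$\operatorname{eff}(L;G,F)=\frac{\operatorname{tr}\big(L^t\Sigma^{-1}L\,\mathcal I(F)^{-1}\big)}{V(L)},\qquad \operatorname{eff}(G,F)=\inf_L\operatorname{eff}(L;G,F).$$

By equivariance these numbers do not depend on $\alpha$ or $B$.

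For a univariate distribution let $J(F)=\operatorname{Var}(F)\,\mathcal I(F)$. Then $J(F)\ge1$, with equality only at normal distributions. Fix distributions $G_0$ and $F_0$ for the last $p-1$ carriers and the last $q-1$ errors, if there are any. Let $e(G_1,F_1)$ be the efficiency for the coefficient $B_{11}$ when $G=G_1\otimes G_0$ and $F=F_1\otimes F_0$.

**Theorem 1.** *Let $G_1$ and $F_1$ be univariate distributions with finite variance and finite Fisher information, and put $\kappa=\{J(G_1)J(F_1)\}^{-1/2}$. For every scatter statistic, $e=e(G_1,F_1)$ and $e'=e(F_1,G_1)$ lie in $[0,1]$ and satisfy*

$$\arccos\sqrt e+\arccos\sqrt{e'}\ \ge\ \arccos\kappa.\tag{2.1}$$

*In particular $e+e'\le1+\kappa$. If $p=q=1$ and $e=e'=(1+\kappa)/2$, then at the model $(G_1,F_1)$ with $B=0$,*

$$\frac{S_{yy}}{S_{uu}}\ \xrightarrow{\,P\,}\ \left(\frac{\operatorname{Var}(F_1)/\mathcal I(F_1)}{\operatorname{Var}(G_1)/\mathcal I(G_1)}\right)^{1/2}.\tag{2.2}$$

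Taking $G_1=F_1$ gives a bound at a single model:

$$e(F_1,F_1)\le\frac12+\frac1{2J(F_1)}.\tag{2.3}$$

Thus no estimator (1.1) is adaptive. If $\Phi$ is the standard normal distribution, (2.1) also shows that $e(F_1,\Phi)=1$ forces $e(\Phi,F_1)\le1/J(F_1)$, which is the efficiency of LS.

Relation (2.2) indicates what an optimal scatter matrix should estimate: the geometric mean of the variance and the inverse Fisher information.

## 3 The estimator

The estimator is indexed by a function $\sigma$ satisfying

**(S)** $\sigma$ is Lipschitz on $[1,\infty)$, $\ 1/\lambda\le\sigma(\lambda)\le1$, and $\sigma(\lambda)=\lambda^{-1/2}$ near $\lambda=1$.

The main choice is $\sigma_0(\lambda)=\lambda^{-1/2}$. Define

$$a(\lambda,\mu)=\frac{\mu\sigma(\mu)-\sigma(\lambda)}{\lambda\mu-1},\qquad R(\lambda,\mu)=1+\frac{\{\lambda\sigma(\lambda)/\sigma(\mu)-1\}^2}{\lambda\mu-1},$$

with the continuous extensions $a(1,1)=1/2$ and $R(1,1)=1$. Near $(1,1)$ we have $a(\lambda,\mu)=\lambda^{-1/2}/(1+\sqrt{\lambda\mu})$. Hence $a$ is Lipschitz on $[1,M]^2$, with a constant polynomial in $M$. Direct calculation gives

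$$\lambda a(\lambda,\mu)+a(\mu,\lambda)=\sigma(\mu),\tag{3.1}$$

$$\lambda a(\lambda,\mu)^2+2a(\lambda,\mu)a(\mu,\lambda)+\mu a(\mu,\lambda)^2=\sigma(\mu)^2R(\lambda,\mu)/\lambda.\tag{3.2}$$

For a symmetric matrix $J\succeq I$ with spectral projections $E_\lambda$, put

$$\mathcal A_JW=\sum_{\lambda,\mu}a(\lambda,\mu)E_\lambda WE_\mu.$$

Let $m=\log n$, and write $Q\varphi$ for $\int\varphi\,dQ$. The construction has five steps.

*Step 1: standardization.* Let $\tilde M$ be the multivariate $t_\nu$ M-estimator of location of the $z_i$. Let $\tilde S$ be the scatter part of the $t_\nu$ M-estimator of the differences $z_{2i}-z_{2i-1}$. For each of these two samples, $\nu$ is the least integer $\ge2$ with $\pi_n+n^{-1/4}<\nu/(\nu+k)$, where $\pi_n$ is the largest fraction of that sample on a hyperplane.

Apply Gram–Schmidt to $z_2-z_1,z_3-z_1,\dots$ in the inner product given by $\tilde S^{-1}$, skipping dependent vectors. Let $x_i$ be the coordinate vector of $z_i-\tilde M$ in the resulting basis. The $x_i$ are affine invariant.

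*Step 2: independent blocks.* Let $\hat K(v)$ be the covariance matrix of the $x_i$ under weights proportional to $\exp(-|x_i-v|^2/2)$, and put $\hat D(v)=\hat K(v)-\hat K(0)$. Write $\|\cdot\|_\infty$ for the supremum of the operator norm over $|v|\le1$. Call an orthogonal projection $\Pi$ *admissible* if

$$\|\Pi\hat K-\hat K\Pi\|_\infty\le mn^{-1/2}\quad\text{and}\quad\|\Pi\hat D\|_\infty\ge n^{-1/4}.$$

Among the families of mutually orthogonal admissible projections with the largest number of members, choose one of smallest total rank, by a fixed measurable rule. The family may be empty. Call its members $\hat\Pi_1,\hat\Pi_2,\dots$ and put $\hat\Pi_0=I-\sum_{l\ge1}\hat\Pi_l$.

*Step 3: weights.* Let $\hat Q$ give the observations probabilities proportional to $\exp(-|x_i|^2/m)$. Put

$$\hat\xi=\operatorname{Cov}_{\hat Q}(x)^{-1/2}(x-\hat Qx),\qquad\hat\xi^{(l)}=\hat\Pi_l\hat\xi.$$

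*Step 4: scores.* For a subspace $U$, let $\mathcal H(U)$ consist of the functions $g=\ell+h$ on $U$, where $\ell$ is affine and $h$ is in the $L^2$ Sobolev space of order $k+3$. Let $|g|_*$ be the usual rotation invariant Sobolev norm of $h$. For $l\ge1$ and $d$ in the range $U$ of $\hat\Pi_l$, maximize

$$2\hat Q\big[\partial_dg(\hat\xi^{(l)})\big]-\hat Q\big[g(\hat\xi^{(l)})^2\big]-m^{-k-4}|g|_*^2\tag{3.3}$$

over $\mathcal H(U)$. The maximizer is unique and linear in $d$ (Lemma 4). Write it as $d^t\hat\psi^{(l)}$, and write the maximum as $d^t\hat J_ld$.

On the range of $\hat\Pi_0$, let $\hat\psi^{(0)}$ and $\hat J_0$ be the identity. Put $\hat\psi(\hat\xi)=\sum_l\hat\psi^{(l)}(\hat\xi^{(l)})$ and $\hat J=\bigoplus_l\hat J_l$.

*Step 5: the matrix.* Set

$$W=\hat Q[\hat\psi(\hat\xi)\hat\xi^t]-I,\qquad\hat S=\sigma(\hat J)+\mathcal A_{\hat J}W+(\mathcal A_{\hat J}W)^t.\tag{3.4}$$

Writing $\hat\xi=Az+d$, define $S^\sigma=A^{-1}\hat S(A^{-1})^t$. If a step is undefined or $\hat S$ is not positive definite, use the empirical covariance matrix.

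Since the $x_i$ are affine invariant, $S^\sigma$ is a scatter statistic. It depends on $p$ and $q$ only through $k$.

Several ingredients are known. Differences were used to obtain diagonal scatter matrices under independence by Oja et al. (2006). Step 2 uses Hessians of a cumulant function, following the idea of Yeredor (2000). Step 4 is a version of the penalized score estimator of Cox (1985). The coefficients in (3.4) are chosen so that, by (3.1), the errors in the estimated coordinates cancel to first order.

**Theorem 2.** *Assume (G), (F) and (S), and use $S^\sigma$ in (1.1).*

*(i) We have $\operatorname{eff}(G,F)\ge1/\sup_{\lambda,\mu\ge1}R(\lambda,\mu)$. The supremum may be restricted to $\lambda=1$ if $F$ is normal, and to $\mu=1$ if $G$ is normal.*

*(ii) For every pair $G_1,F_1$ as in Theorem 1, $e(G_1,F_1)=1/R(J(F_1),J(G_1))$, and equality holds in (2.1).*

For the main choice $\sigma_0$,

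$$\frac1{R(\lambda,\mu)}=\frac12+\frac1{2\sqrt{\lambda\mu}}.\tag{3.5}$$

**Remark on breakdown.** Let $S^H$ be a high breakdown scatter statistic, such as an S-estimator. Following the cross-checking idea of He and Wang (1996), replace $S^\sigma$ by $S^H$ unless $n^{-1}S^H\preceq S^\sigma\preceq nS^H$. The result has the finite-sample breakdown point of $S^H$. By Lemma 5, the eigenvalues of $S^\sigma$ lie between two powers of $\log n$ with probability tending to one. Theorem 2 therefore remains true at every model where $S^H$ and its inverse are bounded in probability.

## 4 Guaranteed efficiency

Combining the two theorems gives the main result.

**Corollary 1.** *For all $p,q\ge1$, identity (1.2) holds, with the maximum over all scatter statistics and the infimum over all models satisfying (G) and (F). The maximum is attained by $S^{\sigma_0}$. The value is unchanged if the models are restricted to symmetric log-concave $G$ and $F$ with strictly positive densities, or to symmetric log-concave $G$ and $F$ with bounded supports.*

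Robust estimators are usually tuned to a prescribed efficiency at normal errors. The next result gives the exact cost of doing so for all carriers.

**Corollary 2.** *Let $e_1,e_2\in(0,1)$. Under (G) and (F), a scatter statistic with efficiency at least $e_1$ whenever $F$ is normal, and at least $e_2$ whenever $G$ is normal, exists if and only if $e_1+e_2\le1$.*

A guarantee of 95% at normal errors thus leaves a guarantee of only 5% at normal carriers.

Finally, for $0<\eta<1$ let $\mathcal F_\eta$ contain the distributions $(1-\eta)\Phi+\eta H$ that satisfy (F), with $H$ symmetric. Let $\mathcal I_\eta$ be the smallest Fisher information in this class, so that the minimax variance of Huber (1964) is $1/\mathcal I_\eta$. The restriction to (1.1) doubles this value, however small $\eta$ is.

**Corollary 3.** *For $p=q=1$, with $G$ ranging over the distributions satisfying (G),*

$$\min_S\ \sup_{G,\ F\in\mathcal F_\eta}\operatorname{Var}(G)\,V(1)=2/\mathcal I_\eta.$$

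## 5 Example

Take $p=q=1$, and let the carrier and the error each be normal or Student $t_3$. The latter has variance 3 and Fisher information 2/3, so $J(t_3)=2$. Table 1 compares LS and $S^{\sigma_0}$ with the Wilcoxon rank estimator (Jaeckel 1972), whose efficiency is $12(\int f^2)^2/\mathcal I(F)$.

*Table 1: Asymptotic efficiencies at (carrier, error).*

| | $(\Phi,\Phi)$ | $(t_3,\Phi)$ | $(\Phi,t_3)$ | $(t_3,t_3)$ |
|---|---|---|---|---|
| LS | 1 | 1 | 0.500 | 0.500 |
| $S^{\sigma_0}$ | 1 | 0.854 | 0.854 | 0.750 |
| Wilcoxon | 0.955 | 0.955 | 0.950 | 0.950 |

By Theorem 1, no scatter statistic exceeds $3/4$ in the last column, and none exceeds $(1+2^{-1/2})/2\approx0.854$ in both middle columns. So even the Wilcoxon estimator cannot be matched by an estimator of the form (1.1).

## 6 Conclusions

Regression through scatter matrices is valid for general carriers, but its best guaranteed efficiency is exactly 1/2. No choice of loss function, reweighting or symmetrization can raise this value while affine equivariance in $(u,y)$ is retained.

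The estimator $S^\sigma$ serves to establish sharpness. Its guarantee is asymptotic at each fixed model. It depends on the order of the observations, and we claim neither bounded influence nor good small-sample behavior for it.

## Appendix

**Proof of Theorem 1.** By equivariance take $\alpha=0$ and $B=0$, and center $G_1$ and $F_1$. In this proof $u$ and $y$ denote the first carrier and the first response.

Delete the other responses from $S$, and take the Schur complement with respect to the other carriers. This gives a $2\times2$ matrix $T$, which becomes $ATA^t$ when a nonsingular $A$ is applied to $(u,y)^t$. Moreover $\hat B_{11}=T_{12}/T_{11}$. Put

$$X_n=\sqrt n\,T_{12}/T_{11},\qquad X_n'=\sqrt n\,T_{12}/T_{22},\qquad\tau_n=T_{22}/T_{11}.$$

Interchanging $u$ and $y$ shows that $X_n'$ is distributed as $\sqrt n\hat B_{11}$ at the model $(F_1,G_1)$.

Consider the two shears $y\mapsto y+hu/\sqrt n$ and $u\mapsto u+hy/\sqrt n$. Finite variances and informations make both families differentiable in quadratic mean, with scores $u\Lambda_{F_1}(y)$ and $y\Lambda_{G_1}(u)$. The normalized score sums converge to a centered normal vector $(\Delta_1,\Delta_2)$ with

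$$E\Delta_1^2=\operatorname{Var}(G_1)\mathcal I(F_1),\qquad E\Delta_2^2=\operatorname{Var}(F_1)\mathcal I(G_1),\qquad E\Delta_1\Delta_2=1.$$

The last equality is integration by parts. The $L^2$ angle between $\Delta_1$ and $\Delta_2$ is therefore $\omega=\arccos\kappa$. The sheared models are contiguous to the original one, and Le Cam's third lemma applies (van der Vaart 1998, Theorems 6.6 and 7.2).

Suppose $e>0$. Then $X_n$ is tight. Along a subsequence it converges, jointly with the score sums, to some $X$ with $\|X\|_2^2\le V$, where $V$ is the variance $V(L)$ belonging to $B_{11}$. The first shear turns $X_n$ into $X_n+h$. By the third lemma,

$$EX+h=E\big[X\exp(h\Delta_1-h^2\|\Delta_1\|_2^2/2)\big].$$

Differentiation at $h=0$, justified by Cauchy–Schwarz, gives $EX\Delta_1=1$. The angle $\theta$ between $X$ and $\Delta_1$ thus satisfies

$$\cos\theta=(\|X\|_2\|\Delta_1\|_2)^{-1}\ge\sqrt e.$$

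In particular $e\le1$, and likewise $e'\le1$. If $e$ or $e'$ is zero, (2.1) is trivial, so assume both are positive.

The second shear turns $X_n$ into

$$\frac{X_n+h\tau_n}{1+2hX_n/n+h^2\tau_n/n}.$$

By contiguity this sequence is tight. For $h=1$, bounded $X_n$ and large $\tau_n$, it is of order $\min(\tau_n,n)$. Hence $\tau_n$ is tight, and by symmetry so is $1/\tau_n$.

Pass to a further subsequence along which $X_n'\to X'$ and $\tau_n\to\tau\in(0,\infty)$, jointly with the previous variables. By the third lemma, $X+h\tau$ has the law of $X$ under the density $\exp(h\Delta_2-h^2\|\Delta_2\|_2^2/2)$. This law has a finite mean, so $E\tau<\infty$. Differentiating as before, and using symmetry, we obtain

$$EX\Delta_2=E\tau,\qquad EX'\Delta_2=1,\qquad EX'\Delta_1=E(1/\tau).$$

Let $\theta'$ be the angle between $X'$ and $\Delta_2$, so that $\cos\theta'\ge\sqrt{e'}$. Suppose that $\theta+\theta'<\omega$. By the triangle inequality for angles, the angle between $X$ and $\Delta_2$ exceeds $\theta'$. Therefore

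$$E\tau<\|X\|_2\|\Delta_2\|_2\cos\theta'=\frac{\|X\|_2}{\|X'\|_2},\qquad\text{and likewise}\qquad E(1/\tau)<\frac{\|X'\|_2}{\|X\|_2}.\tag{A.1}$$

This contradicts $E\tau\,E(1/\tau)\ge1$ and proves (2.1). The bound on $e+e'$ follows from the identity $\cos^2s+\cos^2s'=1+\cos(s+s')\cos(s-s')$.

If $e=e'=(1+\kappa)/2$, then $\theta=\theta'=\omega/2$, and (A.1) holds with weak inequalities. This forces $\tau$ to equal the constant $\|X\|_2/\|X'\|_2=\|\Delta_2\|_2/\|\Delta_1\|_2$. The argument applies within every subsequence, which gives (2.2). ∎

**Preliminaries for Theorem 2.** We use the following result of Dudley et al. (2009). Let $\nu>1$, and suppose that a distribution gives mass less than $(\nu+j)/(\nu+k)$ to each affine subspace of dimension $j<k$. Then its $t_\nu$ location and positive definite scatter functionals exist, are unique and affine equivariant, and their empirical versions are $\sqrt n$-consistent.

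Neither the distribution $P$ of $z$ nor that of a difference is concentrated on a hyperplane. By tightness, each has maximal hyperplane mass $\pi<1$. Hyperplanes form a Vapnik–Chervonenkis class, so $\pi_n=\pi+O_P(n^{-1/2})$. With probability tending to one, Step 1 therefore selects the least $\nu\ge2$ with $\pi<\nu/(\nu+k)$, and the cited result applies.

Take $\alpha=0$ and $B=0$. The law of a difference is invariant under a sign change of any block of coordinates that is independent of the others. The limit of $\tilde S$ is therefore block diagonal. After separate affine transformations of these blocks, which leave the efficiencies in Theorem 2 unchanged, we may assume

$$\tilde M=O_P(n^{-1/2}),\qquad\tilde S=I+O_P(n^{-1/2}).$$

Apart from the selection rule, Steps 2–5 are orthogonally equivariant, and our arguments cover every permitted selection. We may thus take $x_i=\tilde S^{-1/2}(z_i-\tilde M)$.

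We write $O_*(b_n)$ for a term that is $O_P(m^cb_n)$ for some constant $c$. Let

$$K(v)=\nabla^2\log P\exp(v^tz-|z|^2/2),\qquad D(v)=K(v)-K(0).$$

Call an orthogonal projection $\Pi$, or its range, *splitting* if $\Pi z$ and $(I-\Pi)z$ are independent. The first lemma is a form of the uniqueness of independent subspaces (compare Gutch and Theis 2012).

**Lemma 1.** *An orthogonal projection is splitting if and only if it commutes with $K(v)$ for all $|v|\le1$. For such a projection, $\Pi z$ is normal if and only if $\Pi D\equiv0$. There is an orthogonal decomposition $\mathbb R^k=U_0\oplus\dots\oplus U_r$ into splitting subspaces, with projections $\Pi_l$, such that:*

*(a) $\Pi_0D\equiv0$, and $\Pi_lD\not\equiv0$ for $l\ge1$;*

*(b) every splitting subspace is the sum of a subspace of $U_0$ and some of $U_1,\dots,U_r$.*

**Proof.** $K$ is the Hessian of the cumulant generating function of the law proportional to $e^{-|z|^2/2}P(dz)$. Commutation means that its mixed derivatives vanish, which is equivalent to independence under that law. The weight factorizes, so this is equivalent to independence under $P$. Similarly, $\Pi D\equiv0$ means that the weighted marginal is normal. This holds exactly when the marginal under $P$ is normal.

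Let $U_1,U_2,\dots$ be the minimal nonzero splitting subspaces on which $D$ does not vanish identically. Let $\Pi$ project on one of them, let $\Pi'$ be any splitting projection, and put $N=(I-\Pi)\Pi'\Pi$. Then $K(v)N=NK(v)$. The left side depends only on $(I-\Pi)v$, and the right side only on $\Pi v$. Both are therefore constant, and $ND\equiv0$.

The spectral projections of $N^tN$ commute with $K$, so minimality gives $N^tN=c\Pi$. Since $c\Pi D\equiv0$, we get $N=0$. Thus $\Pi'$ commutes with $\Pi$, and by minimality $\Pi'\Pi$ equals $0$ or $\Pi$.

It follows that the $U_l$ are mutually orthogonal. Let $U_0$ be the orthogonal complement of their sum. Then (b) holds. Finally, $U_0$ is an orthogonal sum of minimal splitting subspaces on which $D$ vanishes, which gives (a). ∎

**Lemma 2.** *With probability tending to one, Step 2 selects $r$ projections. After relabeling, $\hat\Pi_l=\Pi_l+O_*(n^{-1/2})$ for $l=0,\dots,r$.*

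**Proof.** Consider $e^{-|x-v|^2/2}$ times a monomial in $x$ of degree at most two. These functions are bounded. They are Lipschitz in $v$, and in the parameters of an affine map of $x$ near the identity, uniformly in $x$. Hence $\|\hat K-K\|_\infty=O_P(n^{-1/2})$. With probability tending to one, this norm is at most $\delta_n=mn^{-1/2}$ and $\Pi_1,\dots,\Pi_r$ are admissible. We work on that event.

The map $Y\mapsto YK-KY$ is linear on the finite-dimensional space of symmetric matrices. Every admissible $\Pi$ is therefore within $O(\delta_n)$ of some $Y$ in its kernel. The spectral projection $\Pi^*$ of $Y$ for the eigenvalues above $1/2$ is splitting. It is within $O(\delta_n)$ of $\Pi$, and so has the same rank.

For large $n$ we have $\|\Pi^*D\|_\infty\ge n^{-1/4}-O(\delta_n)>0$. By Lemma 1, the range of $\Pi^*$ contains some $U_l$ with $l\ge1$. Two orthogonal admissible projections cannot share such a $U_l$. So the largest families have $r$ members, and smallest total rank forces each $\Pi^*$ to equal its $\Pi_l$. ∎

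Let $w(z)=e^{-|z|^2/m}$ and $dQ=w\,dP/Pw$. Every subspace that is splitting for $P$ is splitting for $Q$. Call a sequence of nonrandom maps $\varphi=\varphi_n$ into a separable Hilbert space *moderate* if $\|\varphi(z)\|\le m^c(1+|z|)^c$ for some $c$ and all large $n$.

**Lemma 3.** *If $\varphi$ is moderate, then $\hat Q\varphi-Q\varphi=O_*(n^{-1/2})$. If also $\varphi$ is real, $Q\varphi=0$ and $Q\varphi^2=O(1)$, then $\sqrt n\,\hat Q\varphi=Z_n+o_P(1)$ with $EZ_n^2\le Q\varphi^2$.*

**Proof.** A polynomial times $w^{1/2}$ is bounded by a power of $m$. In particular, we may center $\varphi$ under $Q$ and keep it moderate.

The weight in Step 3 is $\hat w=w\exp(-\vartheta^tT/m)$, where $T(z)$ lists the monomials of degree at most two and $\vartheta=O_P(n^{-1/2})$. For small $\vartheta$,

$$|\hat w-w+w\vartheta^tT/m|\le c|\vartheta|^2(1+|z|^2)^2w^{1/2}.$$

Let $P_n$ be the empirical distribution. Chebyshev's inequality gives $P_n\hat w=Pw+o_P(1)=1+o_P(1)$ and

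$$P_n(\hat w\varphi)=P_n(w\varphi)-\sum_j\vartheta_jP(wT_j\varphi)/m+O_*(n^{-1}).$$

Since $P(w\varphi)=0$, the first assertion follows.

For the second, take $Z_n=\sqrt nP_n(w\varphi)$. Then $EZ_n^2=P(w^2\varphi^2)\le Q\varphi^2$. Moreover

$$|P(wT_j\varphi)/m|^2\le Q\varphi^2\cdot P(wT_j^2/m^2)\to0,$$

because $wT_j^2/m^2$ is uniformly bounded and tends to zero pointwise. ∎

Let $C=\operatorname{Cov}_Q(z)$. It commutes with all splitting projections, and $\|C\|=O(m)$. Its eigenvalues are bounded away from zero, because

$$C\succeq\tfrac12\iint(z-z')(z-z')^tw(z)w(z')\,dP(z)\,dP(z')$$

and the right side is positive definite and increases with $m$. Put $\xi=C^{-1/2}(z-Qz)$ and $\xi^{(l)}=\Pi_l\xi$.

By Lemma 2, the orthogonal polar factor of $\sum_l\Pi_l\hat\Pi_l$ is $I+O_*(n^{-1/2})$. It maps the range of each $\hat\Pi_l$ onto $U_l$. Applying it to $\hat\xi$ and to the blocks does not change $S^\sigma$. By Lemma 3 we may therefore assume

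$$\hat\Pi_l=\Pi_l,\qquad\hat\xi=(I+E)\xi+b,\qquad E,\,b=O_*(n^{-1/2}).\tag{A.2}$$

Define $\psi$ and $J$ as in Step 4, with $(Q,\xi)$ in place of $(\hat Q,\hat\xi)$. They are nonrandom but depend on $n$. Make $\mathcal H(U_l)$ a Hilbert space by adding the squared coefficients of the affine part to $|g|_*^2$.

**Lemma 4.** *(a) Problem (3.3) and its population version have unique maximizers, which are linear in $d$ and of norm $O_*(1)$. We have*

$$Q\psi=0,\qquad Q[\psi\xi^t]=I,\qquad Q[\nabla\psi]=J\succeq Q[\psi\psi^t]\succeq I.\tag{A.3}$$

*The empirical versions of these relations hold within each block.*

*(b) In the norm of $\mathcal H(U_l)$, $\hat\psi^{(l)}-\psi^{(l)}=O_*(n^{-1/2})$. Also $\hat J-J=O_*(n^{-1/2})$.*

*(c) Let $U$ be splitting, and suppose the marginal of $P$ on $U$ has finite Fisher information $\mathcal I_U$. Then the restriction of $C^{-1/2}JC^{-1/2}$ to $U$ converges to $\mathcal I_U$.*

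**Proof.** (a) Write $g=\ell+h$. By Sobolev embedding, $h$ and its first two derivatives are bounded by a multiple of $|g|_*$. Since $\xi$ is standardized, the sum of the squared coefficients of $\ell$ is $Q\ell^2\le2Qg^2+c|g|_*^2$. The bounded bilinear form

$$\Gamma(g,g')=Q[gg']+m^{-k-4}\langle g,g'\rangle_*$$

is therefore coercive, with constant of order $m^{-k-4}$. The same holds for its empirical version.

The maximizer is the unique solution of $\Gamma(d^t\psi^{(l)},g)=Q[\partial_dg]$ for all $g$. Taking $g$ affine gives the first two relations of (A.3) within a block, and these imply $Q[\psi\psi^t]\succeq I$. Taking for $g$ a component of $\psi^{(l)}$ gives the relations involving $J$. On $U_0$ all the relations are immediate. Across blocks, the population entries vanish by independence.

(b) Consider the empirical form and the functional $g\mapsto\hat Q[\partial_dg]$ on the unit ball. By (A.2), replacing $\hat\xi$ by $\xi$ changes them uniformly by $O_*(n^{-1/2})$. Evaluation at $\xi^{(l)}$, its tensor square, and evaluation of a derivative are moderate Hilbert-valued maps. By Lemma 3, replacing $\hat Q$ by $Q$ also costs $O_*(n^{-1/2})$. Coercivity now gives (b).

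(c) By Lemma 1, the marginal on $U$ is a product of marginals on some of the $U_l$ and on a subspace of $U_0$. Its information is block diagonal. On the normal part $J=I$, and $C$ converges to the covariance under $P$, so the claim holds there.

Now let $U=U_l$ with $l\ge1$. Write $z$ for the variable in $U$, $\Lambda$ for its score under $P$, and $\mathcal I_n$ for the matrix in question. Then $v^t\mathcal I_nv$ is the population maximum in (3.3), with $\partial_d$ replaced by the derivative along $v$ in the variable $z$.

The score under $Q$ is $\Lambda+2z/m$, and $Q|z|^2/m^2\to0$. Integration by parts thus gives

$$\mathcal I_n\preceq Q[(\Lambda+2z/m)(\Lambda+2z/m)^t]\to\mathcal I_U.$$

Conversely, fix a smooth compactly supported map $\gamma:U\to U$ and use $g=v^t\gamma(z)$. As a function of $\xi^{(l)}$ it has $|g|_*^2=O(m^{k+3})|v|^2$, so its penalty tends to zero. Hence

$$\mathcal I_n\succeq P[\Lambda\gamma^t+\gamma\Lambda^t-\gamma\gamma^t]-o(1)I=\mathcal I_U-P[(\Lambda-\gamma)(\Lambda-\gamma)^t]-o(1)I.$$

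Such maps $\gamma$ are dense in $L^2$ of the marginal, which proves (c). ∎

The carrier and error subspaces are splitting. By Lemma 1(b) we can choose an orthonormal eigenbasis of $J$ in which each vector lies in one $U_l$ and in one of these two subspaces. Use coordinates in this basis. Let $\lambda_i$ be the eigenvalues, and put

$$s_i=\sigma(\lambda_i),\qquad a_{ij}=a(\lambda_i,\lambda_j),\qquad\varphi_{ij}=a_{ij}\psi_i\xi_j+a_{ji}\psi_j\xi_i.$$

The numbers $\lambda_i$, $1/s_i$ and $a_{ij}$ are bounded by powers of $m$.

**Lemma 5.** *Let $S^\xi$ be $S^\sigma$ expressed in the coordinates $\xi$. Then $S^\xi=\sigma(J)+O_*(n^{-1/2})$. For an error index $i$ and a carrier index $j$,*

$$S^\xi_{ij}=\hat Q\varphi_{ij}+O_*(n^{-1}).$$

**Proof.** First let $i$ belong to $U_l$ and $j$ to a different block. By (A.2) and Taylor's formula,

$$W_{ij}=\hat Q[\hat\psi_i(\xi)\xi_j]+\hat Q\big[\nabla\hat\psi_i(\xi)^t(E\xi+b)\,\xi_j+\hat\psi_i(\xi)(E\xi+b)_j\big]+O_*(n^{-1}).$$

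The functional $g\mapsto Q[g(\xi^{(l)})\xi_j]$ is zero by independence. By Lemma 3 its empirical version has norm $O_*(n^{-1/2})$. In the first term we may therefore replace $\hat\psi$ by $\psi$ at a cost $O_*(n^{-1})$. In the second term we may replace $(\hat\psi,\hat Q)$ by $(\psi,Q)$ at the same cost. Independence and (A.3) then give

$$W_{ij}=\hat Q[\psi_i\xi_j]+\lambda_iE_{ij}+E_{ji}+O_*(n^{-1}).\tag{A.4}$$

Direct expansion shows that (A.4) also holds for distinct $i,j$ in $U_0$. The diagonal blocks of $W$ vanish by Lemma 4(a). Thus $W=O_*(n^{-1/2})$.

Unit eigenvectors $\hat v$ of $\hat J$ and $v$ of $J$, with eigenvalues $\hat\lambda$ and $\lambda$, satisfy $|\hat\lambda-\lambda|\,|\hat v^tv|\le\|\hat J-J\|$. Compute the entries of $\sigma(\hat J)-\sigma(J)$ between the two eigenbases, and those of $\mathcal A_{\hat J}-\mathcal A_J$ between their tensor squares. The Lipschitz bounds on $\sigma$ and $a$ then show that both differences are $O_*(n^{-1/2})$.

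Consequently $\hat S=\sigma(J)+O_*(n^{-1/2})$, which is positive definite with probability tending to one. By (A.2),

$$S^\xi=\hat S-E\sigma(J)-\sigma(J)E^t+O_*(n^{-1}).\tag{A.5}$$

This proves the first assertion.

An error index $i$ and a carrier index $j$ lie either in different blocks or both in $U_0$. In either case $\sigma(\hat J)_{ij}=0$. By (A.4) and (3.1),

$$\hat S_{ij}=a_{ij}W_{ij}+a_{ji}W_{ji}+O_*(n^{-1})=\hat Q\varphi_{ij}+s_jE_{ij}+s_iE_{ji}+O_*(n^{-1}).$$

The terms in $E$ cancel in (A.5). ∎

**Proof of Theorem 2.** Write $C=\operatorname{diag}(C_u,C_\varepsilon)$, and let $J_\varepsilon$ be the error block of $J$. Let $c_{ji}$ be the entries of $C_u^{-1/2}LC_\varepsilon^{1/2}$ in the chosen basis. Below, $i$ runs over error indices and $j$ over carrier indices. Lemma 5 gives

$$\operatorname{tr}L^t(\hat B-B)=\hat Q\varphi+O_*(n^{-1}),\qquad\varphi=\sum_{i,j}c_{ji}\varphi_{ij}/s_j.$$

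The function $\varphi$ is moderate and $Q\varphi=0$. With $\chi=\psi-\xi$,

$$\varphi_{ij}=(a_{ij}+a_{ji})\xi_i\xi_j+a_{ij}\chi_i\xi_j+a_{ji}\xi_i\chi_j.$$

By (A.3), $Q[\chi\xi^t]=0$ and $Q[\chi\chi^t]\preceq J-I$. Carriers and errors are independent under $Q$, so the three families of products are mutually orthogonal. Using (3.2),

$$
\begin{aligned}
Q\varphi^2&\le\sum_{i,j}\frac{c_{ji}^2}{s_j^2}\big\{(a_{ij}+a_{ji})^2+a_{ij}^2(\lambda_i-1)+a_{ji}^2(\lambda_j-1)\big\}\\
&=\sum_{i,j}\frac{c_{ji}^2}{\lambda_i}R(\lambda_i,\lambda_j).
\end{aligned}\tag{A.6}
$$

Dominated convergence gives $C_u\to\Sigma$. Hence, by Lemma 4(c),

$$\sum_{i,j}\frac{c_{ji}^2}{\lambda_i}=\operatorname{tr}\big(L^tC_u^{-1}L\,C_\varepsilon^{1/2}J_\varepsilon^{-1}C_\varepsilon^{1/2}\big)\to\operatorname{tr}\big(L^t\Sigma^{-1}L\,\mathcal I(F)^{-1}\big).$$

Lemma 3 gives $V(L)\le\limsup Q\varphi^2$, which proves the first statement of (i). If $F$ is normal, the error subspace lies in $U_0$ by Lemma 1, so every $\lambda_i$ equals 1. The case of normal $G$ is the same.

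For (ii), the axes of the first carrier and the first error are splitting. Each is one of the $U_l$ or lies in $U_0$, so both can be included in the eigenbasis. For the coefficient $B_{11}$, the sum (A.6) then has one term. By Lemma 4(c), $\lambda_i\to\lambda=J(F_1)$ and $\lambda_j\to\mu=J(G_1)$. Thus

$$e\ge1/R(\lambda,\mu),\qquad e'\ge1/R(\mu,\lambda).\tag{A.7}$$

If $\lambda\mu=1$, then $e=e'=1$ and we are done. Otherwise put $\rho=\lambda\sigma(\lambda)/\sigma(\mu)$ and $\rho'=\mu\sigma(\mu)/\sigma(\lambda)$. Both are at least 1 by (S), and $\rho\rho'=\lambda\mu$. The angles $\theta=\arccos R(\lambda,\mu)^{-1/2}$ and $\theta'=\arccos R(\mu,\lambda)^{-1/2}$ satisfy

$$\tan\theta=\frac{\rho-1}{\sqrt{\rho\rho'-1}},\qquad\tan\theta'=\frac{\rho'-1}{\sqrt{\rho\rho'-1}}.$$

The addition formula gives $\tan(\theta+\theta')=\sqrt{\lambda\mu-1}$, so $\theta+\theta'=\arccos\kappa$. Theorem 1 now forces equality in (A.7) and in (2.1). ∎

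**Proof of Corollary 1.** By Theorem 2(i) and (3.5), $S^{\sigma_0}$ has efficiency at least 1/2 at every model.

For the converse, give all $k$ coordinates of $(u,\varepsilon)$ the same distribution $F_1$, independently, and apply (2.3). The densities proportional to $\exp(-|x|^\gamma)$ and to $(1-x^2)_+^\gamma$, with $\gamma>1$, are symmetric and log-concave. They have

$$J(F_1)=\frac{\gamma^2\,\Gamma(2-1/\gamma)\Gamma(3/\gamma)}{\Gamma(1/\gamma)^2}\qquad\text{and}\qquad J(F_1)=\frac{\gamma(2\gamma+1)}{(\gamma-1)(2\gamma+3)}.$$

These tend to infinity as $\gamma\to\infty$ and as $\gamma\downarrow1$, respectively. ∎

**Proof of Corollary 2.** Take $G_0$ and $F_0$ normal. Theorem 1 gives $e_1+e_2\le1+J(F_1)^{-1/2}$, and $J(F_1)$ can be arbitrarily large.

Conversely, put $\gamma=\{(1-e_1)/e_1\}^{1/2}$. Let $\sigma(\lambda)$ be the point nearest to $\lambda^{-1/2}$ in the interval

$$\left[\frac1{1+\gamma\sqrt{\lambda-1}},\ \frac{1+\gamma^{-1}\sqrt{\lambda-1}}{\lambda}\right].$$

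This interval is nonempty, and it contains $\lambda^{-1/2}$ for $\lambda$ near 1. Its left endpoint is at most 1 and its right endpoint is at least $1/\lambda$. Both endpoints are Lipschitz away from 1. So (S) holds.

By construction $R(1,\lambda)\le1+\gamma^2=1/e_1$ and $R(\lambda,1)\le1+\gamma^{-2}=1/(1-e_1)$. Theorem 2(i) completes the proof. ∎

**Proof of Corollary 3.** The statistic $S^{\sigma_0}$ gives $\operatorname{Var}(G)V(1)\le2/\mathcal I(F)\le2/\mathcal I_\eta$.

For the converse, let $F^*$ be Huber's least favorable distribution, which has exponential tails. Put

$$F_j=(1-1/j)F^*+j^{-1}\{(1-\eta)\Phi+\eta N(0,j^2)\}\in\mathcal F_\eta.$$

Convexity of Fisher information gives $\mathcal I_\eta\le\mathcal I(F_j)\le\mathcal I_\eta+1/j$. Also $\eta j\le\operatorname{Var}(F_j)<\infty$, so $J(F_j)\to\infty$. At $G=F=F_j$, inequality (2.3) yields

$$\operatorname{Var}(G)V(1)\ge\frac2{\mathcal I(F_j)\{1+1/J(F_j)\}}\to\frac2{\mathcal I_\eta}.\qquad∎$$
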